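# The Number of Optimization Problems Needed for Relatively Robust Multicriteria Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ criteria and unknown weights, Weber (2026) attains the optimal performance index $\rho^*$ by solving $n+1$ optimization problems. We determine how far this count can be reduced when the action set is accessible only through a solver that maximizes any upper semicontinuous function of the criteria. For every fixed $\alpha\ge1$ and every sufficiently small fixed tolerance $\delta>0$, an index of $(\rho^*)^\alpha-\delta$ takes $\Theta(n^{1/\lfloor\alpha\rfloor})$ problems. Thus every exponent below two takes linearly many problems, the square takes order $\sqrt n$, and the cube takes order $n^{1/3}$. The upper bounds are deterministic and use nonconcave objectives. The lower bounds hold for randomized procedures, even with linear criteria on polytopes. If the normalized weights range over a polytope with $V\ge2$ vertices, deterministic exact optimization takes precisely $V+1$ problems. For weights in a box $[1,\kappa]^n$ with fixed $\kappa>1$, and a small fixed tolerance, the exponent two takes a number of problems independent of $n$, whereas every smaller exponent takes exponentially many on general, nonconvex action sets.

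**Keywords:** multicriteria decisions • oracle complexity • relative regret • scalarization • weight ambiguity

## 1. Introduction

A decision maker who cannot commit to weights for her criteria may judge an action by the fraction of the best attainable score that it secures under the least favorable weighting. Weber (2026) calls this fraction the performance index. He shows that it equals the smallest of the $n$ ratios between a criterion and its maximum. His method therefore consists of $n+1$ optimization problems: $n$ of them find the maxima, and the last selects the decision (Weber 2026, section 3.10).

Almost all of this effort goes into benchmarks. Yet a good compromise is nearly maximal in every criterion, so a single well-chosen problem might reveal many benchmarks at once. We ask how many problems are really needed, and how much robustness is lost by solving fewer.

To answer this for all methods at once, we let a procedure choose its objectives freely and adaptively, and we charge it one unit for each maximization over the action set. It has no other access to that set. Our main result is that the tradeoff is a staircase. At a small fixed tolerance, order $n^{1/k}$ problems are necessary and sufficient for the $k$-th power of the optimal index, and the same order remains necessary for every exponent below $k+1$. We also find the exact number of problems for deterministic exact optimization, and a sharp threshold for interval weights.

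### 1.1. Practical Examples

The question matters when criteria are numerous and each optimization is expensive.

- *Public facilities.* Every household's benefit from a network design is a criterion, and the welfare weights are contested. The benchmarks require a separate design for each household.
- *Scenario planning.* Every scenario's payoff is a criterion, and the weights are unknown probabilities. The benchmarks require a perfect-foresight plan for each scenario.

### 1.2. Literature

**1.2.1. Relative Robustness.** Maximizing the smallest fraction of the ideal point is the principle behind the bargaining solution of Kalai and Smorodinsky (1975). Büsing et al. (2012) note that compromise programming differs in complexity from reference-point optimization because the ideal point is not part of the input. For limited ambiguity, Weber (2026, proposition 5) reduces the index to the extreme weights. Becker et al. (2026) obtain such a reduction for absolute and relative regret, which leaves one subproblem per extreme scenario. These are the closest results to ours, and they are upper bounds on the number of problems. We know of no earlier lower bound for this task that allows arbitrary objectives.

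**1.2.2. Approximation of Minimax Regret.** For positive criteria, $-\ln\rho$ is the maximum absolute regret of the logarithmic payoffs, so our exponent is an approximation factor. With $n$ scenarios, optimizing the average scenario gives the factor $n$ (see Aissi et al. 2009). Chassein and Goerigk (2016) reduce this to any fixed fraction of $n$ by aggregating scenarios. With interval data, the midpoint scenario gives the factor two for absolute regret (Kasperski and Zieliński 2006), and Kasperski and Zieliński (2026) prove conditional hardness for certain smaller factors. That work concerns running time on explicitly given instances. Our bounds concern the number of problems and need no complexity assumption.

**1.2.3. Methods.** The oracle viewpoint follows Nemirovski and Yudin (1983), and we treat randomization by the averaging principle of Yao (1977). Our main lower bound is a hybrid argument in the sense of Bennett et al. (1997). Its counting step resembles the sampling lemma of Gärtner and Welzl (2001). Integer-indexed tradeoffs are known for other tasks, such as metric median selection (Chang 2015). The upper bound for interval weights uses a saddle-point decomposition due to Cox et al. (2015).

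### 1.3. Outline

Section 2 sets out the model. Section 3 establishes the staircase under full ambiguity. Section 4 treats limited ambiguity, and Section 5 concludes. All proofs are in the appendix.

## 2. Basic Framework

### 2.1. Decision Problem

As in Weber (2026), the action set $\mathcal X$ is compact, the criteria $f=(f_1,\dots,f_n)$ are continuous and nonnegative, and some default action makes them all positive. We identify a decision with its vector of scores. An *instance* is then a compact set $\mathcal Y=f(\mathcal X)\subset\mathbb R^n_+$ that contains a positive vector. In all lower bounds one may take $\mathcal X=\mathcal Y$ and $f_i(x)=x_i$.

Given a nonempty compact ambiguity set $\Omega\subset\mathbb R^n_+\setminus\{0\}$, define
$$F^*(w)=\max_{z\in\mathcal Y}w\cdot z,\qquad \rho(y)=\min_{w\in\Omega}\frac{w\cdot y}{F^*(w)},\qquad \rho^*=\max_{y\in\mathcal Y}\rho(y).$$
We write $y^*$ for a maximizer of the *performance index* $\rho$. Let $\Lambda$ be the set of extreme points of the convex hull of $\{w/\|w\|_1:w\in\Omega\}$. When $\Lambda$ is finite, the minimum defining $\rho$ may be taken over $\Lambda$ (Weber 2026, propositions 2 and 5). In particular, under *full ambiguity*, where $\Omega$ is the unit simplex $\Delta$,
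$$\rho(y)=\min_i\frac{y_i}{f_i^*},\qquad f_i^*=\max_{z\in\mathcal Y}z_i. \tag{1}$$

### 2.2. Procedures

An *optimization problem* is specified by an upper semicontinuous function $\Phi:\mathbb R^n_+\to\mathbb R\cup\{-\infty\}$. Its *answer* is a maximizer of $\Phi$ on $\mathcal Y$. This covers weighted sums and Weber's augmented index, as well as closed side constraints on the criteria.

A *procedure* knows $n$ and $\Omega$, and it learns about $\mathcal Y$ only from answers. It may adapt, randomize, and compute without limit between problems. At the end it names a vector $\hat y$, which need not be one of the answers. It fails if $\hat y\notin\mathcal Y$.

For $\alpha\ge1$ and $\delta>0$, let $Q_\Omega(\alpha,\delta)$ be the least $q$ such that some procedure solves at most $q$ problems and, on every instance, names with probability at least $1/2$ a feasible $\hat y$ with
$$\rho(\hat y)\ge(\rho^*)^\alpha-\delta .$$

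Our upper bounds use continuous objectives and hold however ties are broken. For the lower bounds, the solver returns the lexicographically largest maximizer. They rest on the following property of that solver.

**Lemma 1.** *Let $\mathcal Y'\subset\mathcal Y$ be instances. If all answers that a deterministic procedure receives on $\mathcal Y$ lie in $\mathcal Y'$, then on $\mathcal Y'$ it receives the same answers and names the same vector.*

**Remark 1.** Weber also requires a robust decision to be Pareto-efficient. One further problem, maximizing $\sum_i y_i$ subject to $y\ge\hat y$, achieves this without lowering the index. Our lower bounds hold without that requirement.

## 3. Full Ambiguity

Throughout this section, $\Omega=\Delta$.

### 3.1. Robustness from Few Problems

Fix a target $r\in(0,1)$ with $r\le\rho^*$. The procedure keeps the coordinatewise maximum $c$ of all answers received so far. The *gap* of criterion $i$ is
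$$g_i=\log_{1/r}(f_i^*/c_i)\ge0 .$$
The gaps are unobserved, but $y^*$ would reduce all of them to at most one simultaneously. We exploit this by rewarding improvements over $c$ with increasingly convex functions. Writing $g_+=\max\{g,0\}$, let
$$\psi_1(g)=g_+,\qquad \psi_{t+1}(g)=\sum_{j\ge0}\psi_t(g-j)=\sum_{j\ge0}\binom{t+j-1}{j}(g-j)_+ . \tag{2}$$

Given an integer $m\ge1$, the procedure solves $2m+2$ problems and updates $c$ after each of the first $2m+1$.

I. Maximize $\prod_i y_i$.

II. For $t=2,\dots,m+1$, maximize $\sum_i\psi_t\big(\log_{1/r}\max\{1,y_i/c_i\}\big)$.

III. Maximize $\max_i y_i/c_i$, and do so $m$ times in all.

IV. Maximize $\min_i y_i/c_i$, and name the answer.

Step I is the Nash (1950) product, which is the average scenario on a logarithmic scale. Step III is the familiar search for a worst-case alternative (cf. Mausser and Laguna 1999). The saving comes from Step II, which maintains the following invariant.

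**Lemma 2.** *After the $t$-th problem, for $1\le t\le m+1$, the gaps satisfy $\sum_i\psi_t(g_i)\le n$.*

For a gap slightly above $k-1$, the value of $\psi_t$ grows like $t^{k-1}$. Only order $n/m^{k-1}$ such gaps can therefore survive Step II, and Step III closes $m$ of them. The two numbers balance when $m$ is of order $n^{1/k}$.

**Proposition 1.** *Let $k\ge1$ be an integer, $\varepsilon>0$, and $m=\lceil((k-1)!\,n/\varepsilon)^{1/k}\rceil$.*

(i) *If $r\in(0,1)$ and $r\le\rho^*$, then Steps I–IV yield $\rho(\hat y)\ge\rho^*r^{\,k-1+\varepsilon}$.*

(ii) *Let $\delta\in(0,1)$ and $\varepsilon=\delta/2$. Without a target, a deterministic procedure attains $\rho(\hat y)\ge(\rho^*)^k-\delta$ with at most $\lceil2k/\delta\rceil(2m+1)$ problems.*

**Example 1.** Suppose that $n=10^6$ and $\rho^*\ge0.95$. Take $r=0.95$ and $\varepsilon=0.1$. Part (i) guarantees an index of 89% with 6,328 problems, 85% with 546 problems, and 81% with 180 problems. Exact optimization by Weber's method uses 1,000,001.

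**Remark 2.** Proposition 1 bounds the number of problems, not the running time. Steps II and III maximize nonconcave functions, and each may be much harder than maximizing one criterion. The lower bounds apply to any more restricted class of objectives as well.

### 3.2. A Matching Lower Bound

The hard instances are allocation problems. A known budget is spent on $n$ activities with a common convex cost, and each activity has an unknown capacity.

Fix integers $k\ge1$ and $L\ge2$, and a number $r\in(0,1)$. Set
$$R=r^{-1/L},\quad D=L-1,\quad K=kD,\quad M=\frac{R^{K+L}-1}{R-1},\quad T=\Big(\frac{n}{600KM}\Big)^{1/k}.$$
Only $T$ depends on $n$. The cost of running an activity at level $s$ is
$$C(s)=\frac1{R-1}\sum_{b=0}^kT^b\,(s-R^{bD})_+ .$$
For a vector of *heights* $h\in\{0,\dots,K\}^n$, consider the polytope
$$\mathcal Y(h)=\Big\{y\in\mathbb R^n_+:\ \sum_iC(y_i)\le\frac n{20},\quad y_i\le R^{h_i+L}\ \text{ for all } i\Big\}. \tag{3}$$
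It contains the all-ones vector $\mathbf 1$, so it is an instance.

**Proposition 2.** *Let $1\le q\le T/(300K^2M)$. For every randomized procedure that solves at most $q$ problems, there is an instance* (3) *with $\rho^*\ge r$ on which, with probability at least $7/9$, the named vector is infeasible or satisfies*
$$\rho(\hat y)\le r^{(k+1)(1-1/L)} .$$

In the proof, heights become rarer at the same rate as they become more expensive. The budget then suffices to run every activity at the fraction $r$ of its capacity. Testing a capacity, however, requires running the activity close to it, in a cost bracket that is at least $T$ times more expensive. Whatever its objective, one answer can test only a fraction of order $1/T$ of the activities of any positive height. As a result, an activity of the greatest height is usually treated exactly like one of height zero.

### 3.3. The Staircase

Together, Propositions 1 and 2 give the main result.

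**Proposition 3.** *For every $\alpha\ge1$ there is $\delta_\alpha>0$ such that, for each fixed $\delta\in(0,\delta_\alpha)$,*
$$Q_\Delta(\alpha,\delta)=\Theta\big(n^{1/\lfloor\alpha\rfloor}\big)\qquad\text{as }n\to\infty .$$
*The implied constants may depend on $\alpha$ and $\delta$. The order is unchanged if procedures must be deterministic, if instances must be polytopes, or both.*

Thus Weber's linear count has the best possible order even for a decision maker who would settle for $(\rho^*)^{1.99}$. For one who accepts $(\rho^*)^2$, it is too large by a factor of order $\sqrt n$. The next reduction in order occurs only at $(\rho^*)^3$.

## 4. Limited Ambiguity

### 4.1. Exact Optimization

For exact optimization, the reduction to extreme weights cannot be improved by even one problem.

**Proposition 4.** *Suppose that $\Lambda$ has $V$ elements, where $2\le V<\infty$. The least number of problems with which a deterministic procedure attains $\rho^*$ on every instance is $V+1$.*

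Under full ambiguity with $n\ge2$, this number is $n+1$. Partial knowledge of the weights can make it much larger.

**Example 2.** Let $n\ge2$, $\kappa>1$, and $\Omega_\kappa=[1,\kappa]^n$. For a nonempty proper subset $S$ of the criteria, let $w^S$ equal $\kappa$ on $S$ and $1$ elsewhere. This vector uniquely maximizes $\sum_{i\in S}w_i/\|w\|_1$ on $\Omega_\kappa$, so its normalization is extreme. The two remaining corners of the box normalize to the uniform weight, which is the average of the normalized vectors $w^{\{i\}}$. Hence $V=2^n-2$, and exact optimization takes $2^n-1$ problems.

**Remark 3.** Weber (2026, example 10) describes the normalized box as the convex hull of $n$ points. Example 2 shows that this description omits extreme points when $n\ge3$. By Proposition 4, no other method can restore a count of $n+1$.

### 4.2. Interval Weights

For a box, the staircase collapses to a single step at the exponent two.

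**Proposition 5.** *Let $\kappa>1$, $\Omega=\Omega_\kappa$, and $\delta\in(0,1)$.*

(i) *A deterministic procedure attains $\rho(\hat y)\ge\max\{(\rho^*)^2-\delta,\,1/\kappa\}$ with $O(\kappa^2/\delta^3)$ problems, independently of $n$. If $\mathcal Y$ is convex, it attains $\rho(\hat y)\ge\rho^*-\delta$.*

(ii) *For each $r\in[\kappa^{-1/2},1)$ there is $\gamma>0$ such that the following holds for all large $n$. For every randomized procedure that solves at most $e^{\gamma n}$ problems, there is a finite instance with $\rho^*\ge r-\delta$ on which, with probability at least $3/4$, the named vector is infeasible or satisfies $\rho(\hat y)\le r^2+\delta$.*

Up to the tolerance, part (ii) matches the first guarantee of part (i) over the whole range in which $(\rho^*)^2\ge1/\kappa$.

**Corollary 1.** *Fix $\kappa>1$. For $\alpha\ge2$ and fixed $\delta>0$, the number $Q_{\Omega_\kappa}(\alpha,\delta)$ is bounded in $n$. For $1\le\alpha<2$ and sufficiently small fixed $\delta>0$, it is $e^{\Theta(n)}$.*

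## 5. Conclusion

When the action set is accessible only through a solver, the worst-case number of optimization problems is as follows. Here $n\ge2$, the parameters $\alpha$ and $\kappa$ are fixed, and the last two rows assume a sufficiently small fixed tolerance.

| Guarantee | Full ambiguity | Weights in $[1,\kappa]^n$ |
|---|---|---|
| $\rho^*$, deterministic | $n+1$ | $2^n-1$ |
| $(\rho^*)^\alpha-\delta$, $\ 1\le\alpha<2$ | $\Theta(n)$ | $e^{\Theta(n)}$ |
| $(\rho^*)^\alpha-\delta$, $\ \alpha\ge2$ | $\Theta(n^{1/\lfloor\alpha\rfloor})$ | $O(1)$ |

We have not optimized the dependence on the tolerance. It also remains open whether the sublinear counts can be attained on convex instances with concave objectives alone.

## Appendix. Proofs

**Proof of Lemma 1.** The maximizers of an upper semicontinuous function on a compact set form a nonempty compact set, so a lexicographically largest one exists. Suppose the answer $y$ to a problem on $\mathcal Y$ lies in $\mathcal Y'$. Then the maximizers on $\mathcal Y'$ are those maximizers on $\mathcal Y$ that lie in $\mathcal Y'$, and $y$ is still the largest. The claim follows by induction over the problems. □

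**Proof of Lemma 2.** The last expression in (2) follows by induction from $\sum_{l=0}^j\binom{t+l-1}{l}=\binom{t+j}{j}$. Each $\psi_t$ is convex, nondecreasing, and zero on $(-\infty,0]$. It is therefore superadditive on $\mathbb R_+$. Moreover,
$$\psi_{t+1}(g)-\psi_{t+1}(g-1)=\psi_t(g). \tag{A.1}$$

By (1), $y_i^*\ge rf_i^*$ for all $i$. After Step I we thus have $\prod_ic_i\ge r^n\prod_if_i^*>0$. This gives $\sum_ig_i\le n$, which is the claim for $t=1$.

Now let $c$ and $g$ denote the values after problem $t\le m$, and let $y$ be the next answer. Put $d_i=\log_{1/r}\max\{1,y_i/c_i\}$. Then $0\le d_i\le g_i$, and the new gaps are $g_i-d_i$. The corresponding quantity for $y^*$ is at least $g_i-1$, so the optimality of $y$ implies
$$\sum_i\psi_{t+1}(d_i)\ge\sum_i\psi_{t+1}(g_i-1).$$
By superadditivity and (A.1),
$$\sum_i\psi_{t+1}(g_i-d_i)\le\sum_i\big[\psi_{t+1}(g_i)-\psi_{t+1}(d_i)\big]\le\sum_i\psi_t(g_i)\le n.\qquad\square$$

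**Proof of Proposition 1.** (i) Keeping only the term $j=k-1$ in (2) gives
$$\psi_{m+1}(g)\ge\binom{m+k-2}{k-1}(g-k+1)_+\ge\frac{m^{k-1}}{(k-1)!}(g-k+1)_+ .$$
By Lemma 2, the number of gaps above $k-1+\varepsilon$ after Step II is at most $(k-1)!\,n/(\varepsilon m^{k-1})\le m$.

Each problem in Step III has optimal value $\max_if_i^*/c_i$, so its answer reduces a largest gap to zero. Gaps never increase. Hence, after Step III,
$$r^{k-1+\varepsilon}f_i^*\le c_i\le f_i^*\qquad\text{for all }i. \tag{A.2}$$
The second inequality gives $\min_i\hat y_i/c_i\ge\min_iy_i^*/c_i\ge\rho^*$. The first then gives $\hat y_i\ge\rho^*r^{k-1+\varepsilon}f_i^*$ for all $i$.

(ii) Let $J=\lceil2k/\delta\rceil$. Run Steps I–III separately for each $r\in\{1/J,\dots,(J-1)/J\}$. Let $c$ be the coordinatewise maximum of all answers, and perform Step IV once. This uses at most $J(2m+1)$ problems.

If $\rho^*<1/J$, the claimed bound is negative. Otherwise some grid value satisfies $r\le\rho^*\le r+1/J$, and (A.2) holds for this $r$ and the pooled $c$. Since $r^k(1-r^\varepsilon)\le\varepsilon r\ln(1/r)\le\varepsilon$,
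$$\rho(\hat y)\ge r^{k+\varepsilon}\ge r^k-\varepsilon\ge(\rho^*)^k-k/J-\varepsilon\ge(\rho^*)^k-\delta.\qquad\square$$

**Proof of Proposition 2.** Put $p=1/(600KM)$ and $B=n/20$. Then $T^k=pn$ and $B=30KMpn$. The hypothesis on $q$ implies $T\ge2$.

For $1\le j\le K$, let $b_j=\lfloor(j-1)/D\rfloor\in\{0,\dots,k-1\}$, so that $b_jD+1\le j\le(b_j+1)D$. For $s\le R^{K+L}$, the $b$-th term of $C(s)$ is at most $MT^b$. At $s=R^j$, the terms with $b>b_j$ vanish. Therefore
$$C(1)=0,\qquad C(R^j)\le2MT^{b_j},\qquad C(R^{K+L})\le2MT^k\le B. \tag{A.3}$$
Conversely, the $b$-th term is at least $T^b$ whenever $s\ge R^{bD+1}$. Because $j+D\ge(b_j+1)D+1$,
$$s>R\ \Rightarrow\ C(s)\ge1,\qquad s>R^{j+D}\ \Rightarrow\ C(s)\ge T^{b_j+1}. \tag{A.4}$$

Let $H_1,\dots,H_n$ be independent heights, each equal to $j$ with probability $p_j=pT^{-b_j}$ for $1\le j\le K$. The remaining probability, of height zero, is $p_0\ge1-Kp\ge1/2$. Let $I$ be an independent uniform index, and let $H^{(j)}$ be $H$ with its $I$-th entry replaced by $j$. By independence, for every property $E$ of a pair $(h,i)$ and every $0\le j\le K$,
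$$\Pr\big[E(H^{(j)},I)\big]=\frac{\mathbb E\,\#\{i:\ H_i=j\text{ and }E(H,i)\}}{n\,p_j}. \tag{A.5}$$
The hard instance is $\mathcal Y(H^{(K)})$.

*Step 1: A good decision usually exists.* Consider the vector with entries $R^{H_i^{(K)}}$. It runs every activity at the fraction $R^{-L}=r$ of its capacity. By (A.3), its expected cost is at most
$$n\sum_{j=1}^Kp_j\,2MT^{b_j}+2MT^{k-1}\le2KMpn+Mpn\le B/10 .$$
By Markov's inequality it is feasible with probability at least $9/10$. In that event $\rho^*\ge r$.

*Step 2: The height of activity $I$ usually goes unnoticed.* Fix the procedure's random choices. We may assume that it always names a nonnegative vector of cost at most $B$, because any other vector is infeasible in every instance (3) and can be replaced by zero.

For $1\le j\le K$,
$$\mathcal Y(H^{(j-1)})=\mathcal Y(H^{(j)})\cap\{y:\ y_I\le R^{j+D}\}.$$
By Lemma 1, the runs on these two instances agree unless some answer on $\mathcal Y(H^{(j)})$ has $y_I>R^{j+D}$. Every answer costs at most $B$. By (A.4), on any instance (3), at most $qB/T^{b_j+1}$ coordinates exceed $R^{j+D}$ in some answer. By (A.5), the two runs therefore differ with probability at most
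$$\frac{qB}{T^{b_j+1}\,n\,p_j}=\frac{30KMq}{T}\le\frac1{10K}.$$
Summing over $j$, the vectors named on $\mathcal Y(H^{(K)})$ and $\mathcal Y(H^{(0)})$ coincide with probability at least $9/10$.

*Step 3: An activity of height zero usually receives little.* By (A.4), a named vector has at most $B$ coordinates above $R$. By (A.5), the vector named on $\mathcal Y(H^{(0)})$ has $\hat y_I>R$ with probability at most $B/(np_0)\le1/10$.

*Step 4: Conclusion.* By Steps 2 and 3, the vector named on $\mathcal Y(H^{(K)})$ has $\hat y_I\le R$ with probability at least $4/5$. In this instance $f_I^*=R^{K+L}$, since by (A.3) activity $I$ alone can be run at capacity. If such a vector $\hat y$ is feasible, then
$$\rho(\hat y)\le R^{1-K-L}=R^{-(k+1)D}=r^{(k+1)(1-1/L)}.$$
Call a run successful if it names a feasible vector with a larger index. Averaged over both the instance and the procedure's random choices, success has probability at most $1/5$. By Step 1, the instances with $\rho^*\ge r$ have total probability at least $9/10$. On one of them, the success probability is at most $(1/5)/(9/10)=2/9$. □

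**Proof of Proposition 3.** Let $k=\lfloor\alpha\rfloor$. Since $(\rho^*)^k\ge(\rho^*)^\alpha$, Proposition 1(ii) gives a deterministic upper bound of $O(n^{1/k})$.

For the lower bound, choose $L\ge2$ with $\beta=(k+1)(1-1/L)>\alpha$. Set $r=1/2$ and $\delta_\alpha=2^{-\alpha}-2^{-\beta}$. If $\delta<\delta_\alpha$ and $\rho^*\ge r$, then $(\rho^*)^\alpha-\delta>r^\beta$. For large $n$, Proposition 2 thus shows that more than $T/(300K^2M)$ problems are needed, even on polytopes. This is a positive constant multiple of $n^{1/k}$. □

**Proof of Proposition 4.** Write $\Lambda=\{\lambda^1,\dots,\lambda^V\}$. Computing each $F^*(\lambda^j)$ and then maximizing $\min_j\lambda^j\cdot y/F^*(\lambda^j)$ takes $V+1$ problems.

For the converse, note that each $\lambda^j$ is a vertex of a polytope in the hyperplane $\lambda\cdot\mathbf 1=1$, on which every affine function agrees with a linear one. Hence there are vectors $a^j$ with $\lambda^j\cdot a^j=0$ and $\lambda^l\cdot a^j\ge1$ for $l\ne j$. Let $A=\max_{j,l}\lambda^l\cdot a^j$. Choose $G>2A+2$ so large that the vectors
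$$y^0=G\mathbf 1,\qquad y^j=(G-1)\mathbf 1+2a^j,\qquad z^j=(G+2A+2)\mathbf 1-(2A+4)a^j$$
are positive for $1\le j\le V$. Their weighted scores are as follows.

| | at $\lambda^j$ | at $\lambda^l$, $l\ne j$ |
|---|---|---|
| $y^0$ | $G$ | $G$ |
| $y^j$ | $G-1$ | between $G+1$ and $G+2A-1$ |
| $z^j$ | $G+2A+2$ | at most $G-2$ |

Let $\mathcal Y$ consist of these $2V+1$ distinct points. All benchmarks $F^*(\lambda^l)$ equal $G+2A+2$. Since $V\ge2$, the unique maximizer of $\rho$ is $y^0$, and a correct procedure names it.

In $\mathcal Y\setminus\{z^j\}$, the $j$-th benchmark is at most $G+2A$ and the others are unchanged. There,
$$\rho(y^j)\ge\min\Big\{\frac{G-1}{G+2A},\frac{G+1}{G+2A+2}\Big\}>\frac G{G+2A+2}=\rho(y^0),$$
because $(G-1)(G+2A+2)-G(G+2A)=G-2A-2>0$. Naming $y^0$ is therefore wrong on each $\mathcal Y\setminus\{z^j\}$. It is also wrong on $\mathcal Y\setminus\{y^0\}$. By Lemma 1, the answers on $\mathcal Y$ must include all of $y^0,z^1,\dots,z^V$. □

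**Proof of Proposition 5.** Write $|y|=\sum_iy_i$ and, for $z\ne0$,
$$\sigma(y,z)=\min_{w\in\Omega_\kappa}\frac{w\cdot y}{w\cdot z}.$$
Then $\rho(y)=\min_{z\in\mathcal Y\setminus\{0\}}\sigma(y,z)$.

(i) The index of a given $y\ne0$ can be evaluated with one problem, by maximizing $z\mapsto\max_{w\in\Omega_\kappa}(w\cdot z)/(w\cdot y)$.

First maximize $|y|$. The answer $y^0$ satisfies $w\cdot y^0\ge|y^0|\ge F^*(w)/\kappa$, so $\rho(y^0)\ge1/\kappa$. Rescale so that $|y^0|=1$. Then $|y|\le1$ on $\mathcal Y$ and $F^*\ge1$ on $\Omega_\kappa$.

*Step 1: A bilinear representation.* For a target $r\in(0,1]$, put
$$\Gamma(y,z)=\min_{w\in\Omega_\kappa}w\cdot(y-rz)=|y|-\kappa r|z|+(\kappa-1)\sum_i\min\{y_i,rz_i\}.$$
Let $\chi(y)\in L^2(\{1,\dots,n\}\times\mathbb R_+)$ be the indicator of $\{(i,s):s<y_i\}$. This standard embedding is continuous and satisfies $\langle\chi(y),\chi(z)\rangle=\sum_i\min\{y_i,z_i\}$. In the Hilbert space $L^2\times\mathbb R^2$, define
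$$a(y)=\big(\chi(y),\,|y|,\,1\big),\qquad b(z)=\big((1-1/\kappa)\chi(rz),\,1/\kappa,\,-r|z|\big).$$
Then $\langle a(y),b(z)\rangle=\Gamma(y,z)/\kappa$. For $y,z\in\mathcal Y$, both vectors lie in the ball $\mathcal B$ of radius $\sqrt3$ about the origin.

*Step 2: A good reference point.* We use the decomposition of Cox et al. (2015, section 2.6) with projected gradient steps. Let $P$ be the projection onto $\mathcal B$. Set $S=\lceil(24\kappa/\delta)^2\rceil$, $\eta=1/(2\sqrt S)$, and $u_1=v_1=0$.

For $t=1,\dots,S$, let $y^t$ maximize $\langle a(\cdot),v_t\rangle$ and let $z^t$ minimize $\langle u_t,b(\cdot)\rangle$ on $\mathcal Y$. With $a_t=a(y^t)$ and $b_t=b(z^t)$, update
$$u_{t+1}=P\big(u_t+\eta(b_t-v_t)\big),\qquad v_{t+1}=P\big(v_t+\eta(u_t-a_t)\big).$$
The projection is nonexpansive, and each of the two directions has squared norm at most $12$. For $u,v\in\mathcal B$, telescoping $\|u_t-u\|^2+\|v_t-v\|^2$ therefore yields
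$$\sum_{t=1}^S\big[\langle b_t-v_t,u-u_t\rangle+\langle u_t-a_t,v-v_t\rangle\big]\le\frac3\eta+12\eta S=12\sqrt S .$$
The summand equals
$$\langle u,b_t\rangle+\langle a_t-u,v_t\rangle+\langle u_t,v-b_t\rangle-\langle a_t,v\rangle .$$
Suppose $r\le\rho^*$, and take $u=a(y^*)$ and $v=b(z)$ for any $z\in\mathcal Y$. The first term is nonnegative because $r\le\rho^*$. The next two are nonnegative by the choice of $y^t$ and $z^t$. Hence $S^{-1}\sum_t\Gamma(y^t,z)\ge-12\kappa/\sqrt S\ge-\delta/2$ for all $z\in\mathcal Y$. The average $\bar y=S^{-1}\sum_ty^t$ thus satisfies
$$w\cdot\bar y\ge rF^*(w)-\delta/2\ge(r-\delta/2)F^*(w),\qquad w\in\Omega_\kappa. \tag{A.6}$$

*Step 3: A feasible decision.* If $\bar y\ne0$, maximize $\sigma(\cdot,\bar y)$ on $\mathcal Y$ and call the answer a candidate. Since $\bar y$ lies in the convex hull of $\mathcal Y$, the optimal value is at least $\sigma(y^*,\bar y)\ge\rho^*>0$. If $\mathcal Y$ is convex, it is at least $\sigma(\bar y,\bar y)=1$.

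Carry out Steps 2 and 3 for each $r\in\{1/J,\dots,1\}$, where $J=\lceil2/\delta\rceil$. Evaluate $y^0$ and all candidates, and name the best. This takes at most $2+J(2S+2)$ problems.

If $\rho^*\le\delta$, then $y^0$ already meets both claims. Otherwise some grid value satisfies $\rho^*-\delta/2\le r\le\rho^*$. For this value, (A.6) shows that $\bar y\neq0$ and that the candidate has index at least $\rho^*(\rho^*-\delta)\ge(\rho^*)^2-\delta$. In the convex case its index is at least $\rho^*-\delta$.

(ii) Define $p$ by $1/r=1+(\kappa-1)p$, and let $\mu=(1-p)/(\kappa pr^2)$. The range of $r$ gives $0<p\le1/(1+\sqrt\kappa)<1/2$, and hence $(1-p)^2\ge\kappa p^2$.

Fix a small $\eta>0$ and let $J=\lfloor e^{\eta^2n/2}\rfloor$. For large $n$ there are sets $A_1,\dots,A_J\subset\{1,\dots,n\}$ such that each $|A_j|/n$ is within $\eta$ of $p$ and each $|A_j\cap A_l|/n$, for $j\neq l$, is within $\eta$ of $p^2$. Indeed, include each element in each set independently with probability $p$. By Hoeffding's inequality, each of these at most $J^2$ conditions fails with probability at most $2e^{-2\eta^2n}$, and the sum of these probabilities is below one.

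Let $y^j$ be the indicator vector of the complement of $A_j$, and let $z^j$ be $\mu$ times the indicator vector of $A_j$. Let $d=\kappa^{-1}(1-p)\mathbf 1$ be the default decision. For small $\eta$ these points are distinct.

Each ratio below is a continuous function, not depending on $n$, of the relative sizes of the cells formed by $A_j$ and $A_l$. We evaluate it at the nominal sizes, which correspond to $\eta=0$. A minimizing weight is $1$ where only the first argument is positive and $\kappa$ where only the second is. Let $\omega\in[1,\kappa]$ be its average where both are positive. For $j\ne l$,
$$\sigma(y^j,y^l)=\min_\omega\frac{\omega(1-p)^2+p(1-p)}{\omega(1-p)^2+\kappa p(1-p)}=\frac1{1-p+\kappa p}=r,$$
$$\sigma(y^j,z^l)=\min_\omega\frac{(1-p)^2+\omega p(1-p)}{\mu\,[\kappa p^2+\omega p(1-p)]}=\frac{(1-p)(1-p+\kappa p)}{\mu\kappa p}=r .$$
The first minimum is attained at $\omega=1$. The second is attained at $\omega=\kappa$, because $(1-p)^2\ge\kappa p^2$. Furthermore,
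$$\sigma(y^j,z^j)=\frac{1-p}{\kappa\mu p}=r^2,\qquad\sigma(z^j,y^j)=\frac{\mu p}{\kappa(1-p)}=\frac1{\kappa^2r^2}\le r^2,$$
and also $\sigma(y^j,d)\ge1$ and $\sigma(d,y^j)\le1/\kappa\le r^2$. Choose $\eta$, depending only on $\kappa$, $r$, and $\delta$, so that all actual ratios are within $\delta$ of their nominal values.

Let $\mathcal Y$ consist of all $2J+1$ points, and put $\mathcal Y_j=\mathcal Y\setminus\{z^j\}$. In $\mathcal Y_j$, the decision $y^j$ has index at least $r-\delta$, and every other decision has index at most $r^2+\delta$.

Fix the random choices of a procedure that solves at most $q$ problems, and run it on $\mathcal Y$. For all but at most $q+1$ indices $j$, it neither receives $z^j$ nor names $y^j$. By Lemma 1, for those indices it does not name $y^j$ on $\mathcal Y_j$ either. Averaging over the random choices, there is a $j$ for which it names $y^j$ on $\mathcal Y_j$ with probability at most $(q+1)/J$. With $\gamma=\eta^2/4$ and $q\le e^{\gamma n}$, this is at most $1/4$ for large $n$. □

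**Proof of Corollary 1.** The first claim follows from Proposition 5(i). For $\alpha<2$, take $r=\kappa^{-1/2}$. For all sufficiently small $\delta$ we have $(r-\delta)^\alpha-\delta>r^2+\delta$, so Proposition 5(ii) gives an exponential lower bound. Example 2 gives the upper bound $2^n-1$. □
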